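\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round, authoryear]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\BA}{\mathrm{BA}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\GEQ}{\mathrm{GEQ}}

\begin{document}

\title{Blackwell Approachability and Gradient Equilibrium\\ are Not Equivalent at Fast Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Haghtalab, Jordan, and Tibshirani showed that any Blackwell approachability problem can be solved with a black-box algorithm for gradient equilibrium (GEQ). Their reduction certifies cumulative error $O(\sqrt T)$, which is the right order in the worst case. Many problems admit far smaller error, and one might hope that a better reduction would recover it.

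We show that in general no memoryless reduction does. For every $T$, we construct a game that is approachable with cumulative error at most $8$, but for which every such reduction, linear or not and of any dimension, certifies only $\Omega(\sqrt T)$. The reason is that GEQ captures approachability on all time intervals, which turns out to be a strictly harder goal. For problems with two constraints we find the exact exchange rate: error $T^\gamma$ becomes $T^{1/(3-2\gamma)}$. In particular, a $2\times2$ game has error $O(\log T)$ directly and $\Omega(T^{1/3})$ through GEQ. Finally, for prediction with squared loss, the best regret that $k$-dimensional GEQ can certify is $T^{\Theta(1/k)}$. Hence no GEQ problem of fixed dimension yields logarithmic regret.
\end{abstract}

\section{Introduction}

Reductions let the frameworks of online learning share algorithms. The best-known example is the equivalence between Blackwell approachability (BA) and regret minimization \citep{blackwell,abh}. How much such an equivalence tells us depends on what it preserves. It may preserve vanishing error, the worst-case rate over all problems, or the best rate for each individual problem.

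The newest framework in this family is \emph{gradient equilibrium} (GEQ), due to \citet{ajt}. The Learner picks decisions $\theta_t\in\R^k$, Nature picks vector fields $g_t$, and the goal is to keep
\[
\Big\|\sum_{t=1}^T g_t(\theta_t)\Big\|
\]
small. \citet{lee} proved that GEQ and BA are algorithmically equivalent, with only a constant loss in the rate promised by the oracle. That rate depends on the problem through a few parameters, such as a norm bound $L$, and so it is of order $L\sqrt T$ in general.

Yet both frameworks have problems with much faster rates. Some targets can be approached with bounded cumulative error \citep{pm}, squared loss admits logarithmic regret, and the one-dimensional GEQ problems behind online conformal prediction have bounded gradient sums. Can the equivalence be improved so that it respects these rates? In one direction it can, since a GEQ problem is itself a BA problem with target $\{0\}$. This paper is about the other direction.

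\paragraph{Contributions.}
Write $\BA_T$ for the optimal cumulative error of a given approachability problem up to time $T$. Write $\GEQ_T$ for the smallest error that can be certified for it by a \emph{memoryless} reduction to GEQ. Such a reduction turns each GEQ decision into an action, and each move of Nature into a vector field, by arbitrary fixed maps. The reductions to GEQ in \citet{lee} are of this kind. Some restriction is unavoidable, because a reduction with memory can ignore its oracle and solve the problem itself.
\begin{itemize}
\item \textbf{A maximal separation}. In Section~\ref{sec:main}, we give for each $T$ a game with $L\le3$, $\BA_T\le8$, and $\GEQ_T\ge\lfloor\sqrt T\rfloor/70$. So the $O(L\sqrt T)$ guarantee of \citet{lee} cannot be improved even among problems with bounded error. We also identify what GEQ does capture: for polyhedral targets, $\GEQ_T$ matches the optimal error over \emph{all intervals} of time, up to constants that do not depend on $T$.
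\item \textbf{Separations for a fixed problem}. In Section~\ref{sec:fixed}, we show that with two constraints, $\BA_T=O(T^\gamma)$ implies $\GEQ_T=O(T^{1/(3-2\gamma)})$, and that this is tight for every $\gamma\in(0,1/2)$. We also show that no single problem with a polyhedral target has the maximal gap at all horizons.
\item \textbf{Application}. In Section~\ref{sec:sq}, we show that the regret for squared loss certified by $k$-dimensional GEQ is $T^{\Theta(1/k)}$. Polylogarithmic regret needs dimension $\Omega(\log T/\log\log T)$, and $O(\log T)$ suffices.
\end{itemize}

\paragraph{Technical overview.}
If all prefix sums of a sequence of vectors have norm at most $E$, then all interval sums have norm at most $2E$. So a GEQ learner cannot put anything aside for later. An approachability learner can, by moving deep into the target early and spending that slack afterwards. Our games make such savings essential. In the main example, one early purchase covers the startup costs of $\sqrt T$ separate subproblems, whereas a learner who is judged on every interval must pay $\sqrt T$ times.

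For squared loss, intervals are easy and the obstruction is dimension. A block of $\tau$ random outcomes favors comparators at distance about $\tau^{-1/2}$ from the mean. Each well-separated scale $\tau$ forces a new linearly independent direction in the sum of gradients.

\subsection{Related work}

\paragraph{Rate-preserving reductions.}
The closest precedent for our question is \citet{dann}. They showed that the reduction of \citet{abh} from BA to regret minimization does not preserve the optimal rate of an instance, repaired it using improper $\phi$-regret, and separated several notions of regret under linear reductions. We ask their question for GEQ. Our lower bounds cover nonlinear reductions and concern the exponent of $T$. \citet{pm} studied when fast approachability is possible.

\paragraph{Gradient equilibrium.}
\citet{lee} remarked that one-dimensional linear regret has no one-dimensional representation, because GEQ on the line is too easy. Section~\ref{sec:sq} gives an obstruction in every dimension. \citet{zhang} characterized when GEQ is achievable with constrained decisions. \citet{gui} and \citet{liu} studied the cost of confining the running coverage error in online conformal prediction, and the latter obtained a $T^{1/3}$ lower bound. Those results concern one given sequence of errors, while ours range over all encodings of a problem. Our proof of Theorem~\ref{thm:family} shares with \citet{gui} the device of comparing a confined path with a random walk, block by block.

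\paragraph{Adaptive regret.}
For convex and exp-concave losses, the usual regret bounds extend to all intervals at logarithmic cost \citep{hs,daniely}. Strong adaptivity is impossible under bandit feedback \citep{daniely}. Our examples show that in approachability, intervals can cost a polynomial factor even with full information. Our upper bounds borrow the clipping step of regret matching$^+$ \citep{tammelin} and geometric blocks from the adaptive regret literature. The periodic features in Appendix~\ref{app:sq} are in the spirit of \citet{assouad}.

\section{Models and Preliminaries}

\paragraph{Notation.}
The norm $\|\cdot\|$ and the distance $\dist$ are Euclidean, $S^\circ$ is the polar of a cone $S$, $x_+$ is the coordinatewise positive part, and $[T]=\{1,\dots,T\}$. For $\tau\le T$, a \emph{random $\tau$-block} $J$ is drawn uniformly, and independently of everything else, from the $\lfloor T/\tau\rfloor$ intervals $((j-1)\tau,j\tau]\subseteq[T]$. For nonnegative random variables $X_t$, and for a sum $Y$ of $\tau$ independent fair signs,
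\begin{equation}\label{eq:block}
\E\sum_{t\in J}X_t\le\frac{2\tau}{T}\,\E\sum_{t=1}^TX_t,
\qquad
\sqrt{\tau/2}\le\E|Y|\le\sqrt\tau .
\end{equation}
The lower bound on $\E|Y|$ is Khintchine's inequality \citep{szarek}. Statements taken from earlier work are called propositions.

\subsection{Blackwell Approachability}

A BA problem is a tuple $(\R^d,A,B,f,S)$. In round $t$ the Learner picks $a_t\in A$, Nature picks $b_t\in B$, and the payoff is $f_t=f(a_t,b_t)\in\R^d$. Strategies are deterministic and may depend on $T$. It does not matter whether the Learner sees $b_t$ or only $f_t$, since she can pretend that Nature played any action consistent with $f_t$.

\begin{assumption}\label{as:ba}
The set $A$ lies in a Euclidean space, $\|f\|\le L$, and $S$ is a closed convex cone. Blackwell's condition holds: for each $u\in S^\circ$ there is an action $\mathcal O_H(u)$ with $\langle u,f(\mathcal O_H(u),b)\rangle\le0$ for all $b$.
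\end{assumption}

This assumption is in force throughout. In our examples $A$ is compact, $B$ is finite, and $f$ is continuous. Blackwell's condition then follows from the sublinear error bounds that we prove, because otherwise Nature could gain a fixed amount per round in some direction $u\in S^\circ$.

\begin{definition}[Error and interval error]
The \emph{error} and the \emph{interval error} of a strategy are
\[
\Err_T=\sup_{b_1,\dots,b_T}\ \max_{t\le T}\ \dist\Big(\sum_{s\le t}f_s,S\Big)
\qquad\text{and}\qquad
\sup_{b_1,\dots,b_T}\ \max_{\text{intervals }J\subseteq[T]}\ \dist\Big(\sum_{s\in J}f_s,S\Big).
\]
Their infima over strategies are denoted by $\BA_T$ and $\Int_T$.
\end{definition}

Errors are cumulative, so bounded error means that the average payoff converges at rate $1/T$.

\begin{proposition}[\citealp{hoffman}]\label{prop:hoffman}
If the cone $S$ is defined by $m$ linear inequalities, then there is a matrix $M\in\R^{m\times d}$ with $S=\{x:Mx\le0\}$ and $\dist(x,S)\le\|(Mx)_+\|$ for all $x$.
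\end{proposition}

\subsection{Reductions to Gradient Equilibrium}

\begin{definition}[Memoryless reduction]
A \emph{reduction} $\mathcal R$ of dimension $k$ consists of a map $\pi:\R^k\to A$ and a vector field $g_b:\R^k\to\R^k$ for each $b\in B$. A GEQ strategy $\mathcal A$ picks $\theta_t\in\R^k$ as a function of the vectors $g_{b_s}(\theta_s)$, $s<t$. Its error is
\[
\Err_T(\mathcal A)=\sup_{b_1,\dots,b_T}\ \max_{t\le T}\Big\|\sum_{s\le t}g_{b_s}(\theta_s)\Big\|.
\]
Playing $a_t=\pi(\theta_t)$ defines a BA strategy $\mathcal R\circ\mathcal A$. The reduction is \emph{sound} if $\Err_T(\mathcal R\circ\mathcal A)\le\Err_T(\mathcal A)$ for every $\mathcal A$. We let $\GEQ_T^k$ be the infimum of $\Err_T(\mathcal A)$ over all sound reductions of dimension at most $k$ and all $\mathcal A$, and we set $\GEQ_T=\inf_k\GEQ^k_T$.
\end{definition}

Soundness says that the oracle is used as a black box and that its guarantee is inherited. A reduction that loses a constant factor becomes sound once its fields are multiplied by that factor. The reduction may depend on $T$, and $\mathcal A$ may be tailored to it.

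Our lower bounds assume nothing about the fields. Our upper bounds use fields that are bounded and \emph{restorative}, meaning that $\langle\theta,g_b(\theta)\rangle\ge0$ when $\|\theta\|\ge1$. They are therefore valid inputs for the oracles of \citet{lee}.

\begin{proposition}[{\citealp[Section 4]{lee}}]\label{prop:lee}
There is a sound reduction of dimension $d$ with fields $g_b(\theta)=n_b(\theta)-f(\pi(\theta),b)$, where $n_b(\theta)\in S$, $\|g_b(\theta)\|\le3L$, and $\langle\theta,g_b(\theta)\rangle\ge0$ for all $\theta$ and $b$. Online gradient descent then gives $\GEQ^d_T\le3L\sqrt T$.
\end{proposition}

\begin{remark}
We charge error at every time up to $T$. This matches the oracles of \citet{lee}, which are not told the horizon, and it is essential. A GEQ learner judged only at a known final round could cancel all of her slack in that round with one very long vector.
\end{remark}

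\section{Separating Blackwell Approachability from GEQ}\label{sec:main}

\subsection{Technical Lemmas: GEQ and Approachability on Intervals}

The first lemma is behind all of our lower bounds. For a pair $\omega=(\theta,b)$, write $g(\omega)=g_b(\theta)$ and $f(\omega)=f(\pi(\theta),b)$.

\begin{lemma}[Replay]\label{lem:replay}
Let $\mathcal R$ be sound and let $\Err_T(\mathcal A)=E<\infty$. Let $\Omega$ be the set of pairs $(\theta,b)$ such that $b\in B$ and $\mathcal A$ plays $\theta$ within $T$ rounds against some sequence. Then $\|g(\omega)\|\le2E$ on $\Omega$, and every list $\omega_1,\dots,\omega_n\in\Omega$ with $n\le T$ satisfies
\[
\dist\Big(\sum_{t\le n}f(\omega_t),S\Big)\le\max_{0\le s\le n}\Big\|\sum_{t\le s}g(\omega_t)\Big\|+3E .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
Each $g(\omega)$ is a difference of two prefix sums that can occur under $\mathcal A$, so its norm is at most $2E$. Write $\omega_t=(\theta_t,b_t)$. Let $\mathcal A'$ play $\theta_1,\theta_2,\dots$ for as long as it observes $g(\omega_1),g(\omega_2),\dots$. After the first mismatch, or after round $n$, it starts a fresh copy of $\mathcal A$. A mismatched round adds at most $2E$ and the fresh copy adds at most $E$, so $\Err_T(\mathcal A')$ is at most the right-hand side. Against $b_1,\dots,b_n$, the strategy $\mathcal R\circ\mathcal A'$ receives the payoffs $f(\omega_t)$. Soundness finishes the proof.
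\end{proof}

The second lemma is behind all of our upper bounds. It lets the Learner discard slack as she goes.

\begin{lemma}[Ledger]\label{lem:ledger}
Let $K\subseteq\R^k$ be a closed convex cone. Let $M:\R^d\to\R^k$ be linear, with $MS\subseteq K$ and $\dist(x,S)\le\dist(Mx,K)$ for all $x$. Consider the \emph{ledger}
\[
Q_0=0,\qquad Q_t=Q_{t-1}+Mf_t-n_t,
\]
where the Learner chooses $n_t\in K$ after round $t$. If she can guarantee $\|Q_t\|\le E$ for all $t\le T$, then $\GEQ_T^k\le E+\|M\|L$, by a reduction with bounded restorative fields.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ledger}]
Her choices satisfy $\|n_t\|\le2E+\|M\|L$. Fix any surjection $\theta\mapsto(\pi(\theta),n(\theta))$ from the open unit ball of $\R^k$ onto $A\times\{n\in K:\|n\|\le2E+\|M\|L\}$. On this ball, set $g_b(\theta)=n(\theta)-Mf(\pi(\theta),b)$. Elsewhere, use Proposition~\ref{prop:lee} for the problem $(\R^k,A,B,Mf,K)$. That problem satisfies Blackwell's condition because $M^\top K^\circ\subseteq S^\circ$. The resulting fields are bounded and restorative.

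Any sum of realized vectors has the form $N-MF$, where $N\in K$ and $F$ is the total payoff. Since $\dist(F,S)\le\dist(MF,K)\le\|N-MF\|$, the reduction is sound. Now let $\theta_t$ encode $(a_t,n_{t-1})$, with $n_0=0$. The feedback reveals $Mf_t$, so the Learner's rule can be simulated. The realized vectors sum to $-(Q_{t-1}+Mf_t)$ at time $t$.
\end{proof}

\begin{theorem}\label{thm:int}
Every problem satisfies $\BA_T\le\Int_T\le5\,\GEQ_T$. If $S$ is polyhedral, then also $\GEQ_T\le C_S(\Int_T+L)$, where $C_S$ depends only on $S$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Suppose $\mathcal R$ is sound and $\Err_T(\mathcal A)=E$. Any interval of a play of $\mathcal R\circ\mathcal A$ is a list in $\Omega$ whose prefix sums have norm at most $2E$. By Lemma~\ref{lem:replay}, the interval error is at most $5E$.

For the converse, take $M$ from Proposition~\ref{prop:hoffman} and $K=\R^m_-$. Run a strategy with interval error $I$, and set $Q_t=(Q_{t-1}+Mf_t)_+$. Each coordinate of $Q_t$ is a nonnegative sum of that coordinate of $Mf_s$ over an interval, so it is at most $\|M\|I$. Apply Lemma~\ref{lem:ledger}.
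\end{proof}

\subsection{Main Result: Bounded Error versus $\sqrt T$}

Fix $n\ge1$. The game has $n$ accounts. In each round, Nature names an account and a sign. If the account is open, its balance moves by that sign, and the Learner can hedge the move with a bet. She may instead keep the account closed. Each account can be kept closed for a number of rounds equal to a common allowance, which she must buy. Every round also pays her a small subsidy.

Formally, the Learner picks closure levels $c\in[0,1]^n$, bets $v\in[-1,1]^n$, and a purchase $q\in[0,1]$. Nature picks a pair $(j,\xi)\in[n]\times\{\pm1\}$, or an idle action with payoff $0$. The payoff of $(j,\xi)$ is the vector $(x_0,x,z_0,z)\in\R\times\R^n\times\R\times\R^n$ given by
\begin{equation}\label{eq:game}
x_0=\frac qn-\frac1{4n}-\frac{v_j\xi}{\sqrt n},\qquad x=(1-c_j)\,\xi\,e_j,\qquad z_0=q,\qquad z=c_je_j .
\end{equation}
The target is
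\[
S=\Big\{(x_0,x,z_0,z):\ x_0+\frac{\|x\|_1}{\sqrt n}\le0\ \text{ and }\ z_j\le z_0\text{ for all }j\in[n]\Big\}.
\]
We have $L\le3$. The payoff is affine in the Learner's action, so this is a finite game played with mixed actions.

\begin{theorem}\label{thm:main}
In the game \eqref{eq:game}, one strategy has error at most $8$ at every horizon. For $T\ge n^2$, however, $\Int_T\ge n/14$ and $\GEQ_T\ge n/70$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Capital letters denote cumulative payoffs.

\emph{Upper bound.} Ignore idle rounds. Set $q=1$ in the first $8n$ rounds and $q=0$ afterwards. Keep $c_j=1$ and $v_j=0$ until account $j$ has been named $8n$ times. From then on, set $c_j=0$ and $v_j=\psi'(X_j)$, where $\psi(s)=\sqrt{s^2+4n}$. After $t$ rounds, $Z_j\le\min\{t,8n\}=Z_0$.

Let $W_j$ be the sum of $-\frac1{4n}-\frac{v_j\xi}{\sqrt n}$ over the rounds that name $j$. We claim that $W_j+|X_j|/\sqrt n\le0$ at all times. This is clear while the account is closed, since then $X_j=0$. When it opens, $W_j=-2=-\psi(0)/\sqrt n$. Because $\psi''\le1/(2\sqrt n)$, every later round satisfies
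\[
\frac{\psi(X_j+\xi)-\psi(X_j)-\psi'(X_j)\,\xi}{\sqrt n}\le\frac1{4n}.
\]
So $W_j+\psi(X_j)/\sqrt n$ never increases, and the claim follows from $\psi(s)\ge|s|$. Summing over $j$ gives $X_0+\|X\|_1/\sqrt n\le Z_0/n\le8$. Lowering $X_0$ by $8$ therefore gives a point of $S$.

\emph{Lower bound.} Take a strategy with interval error $I$. The functions $x_0+\|x\|_1/\sqrt n$ and $z_j-z_0$ are $\sqrt2$-Lipschitz and nonpositive on $S$. Hence they are at most $\sqrt2I$ at the total payoff of any interval.

Nature plays $n$ consecutive blocks of $n$ rounds. In block $j$ she names account $j$, with independent fair signs $\xi_t$. Let $\mu_j$ be the expected average of $c_j$ over block $j$. The constraint on $z_j-z_0$ in this block shows that the expected purchases in it total at least $n\mu_j-\sqrt2I$. The bets have expected gain zero. The terms $c_{j,t}\xi_t$ are martingale differences and $c_{j,t}^2\le c_{j,t}$. So by \eqref{eq:block}, with sums over block $j$,
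\[
\E|X_j|\ge\E\Big|\sum_t\xi_t\Big|-\Big(\E\sum_tc_{j,t}^2\Big)^{1/2}\ge\sqrt{n/2}-\sqrt{n\mu_j}.
\]
At the end of the $n^2$ rounds, using $\mu-\sqrt\mu\ge-1/4$, we get
\[
\sqrt2I\ge\E\Big[X_0+\frac{\|X\|_1}{\sqrt n}\Big]
\ge\sum_{j=1}^n\Big(\mu_j-\frac{\sqrt2I}n-\frac14+\frac1{\sqrt2}-\sqrt{\mu_j}\Big)
\ge n\Big(\frac1{\sqrt2}-\frac12\Big)-\sqrt2I .
\]
Thus $I\ge n/14$, and Theorem~\ref{thm:int} gives the bound on $\GEQ_T$.
\end{proof}

With $n=\lfloor\sqrt T\rfloor$, Proposition~\ref{prop:lee} and Theorem~\ref{thm:main} give $\GEQ_T=\Theta(\sqrt T)$ and $\BA_T\le8$.

\begin{remark}
A clock does not help the reduction. Suppose $\pi$ and $g_b$ may depend on $t$, and let $\Err_T(\mathcal A)=E$. Fix a history $b_1,\dots,b_s$. Let $\mathcal A'$ follow $\mathcal A$ for $s$ rounds, and then continue as $\mathcal A$ would after that history. Then $\Err_T(\mathcal A')\le3E$. If Nature idles for $s$ rounds, the cumulative payoffs of $\mathcal R\circ\mathcal A'$ are the interval sums of $\mathcal R\circ\mathcal A$ that start at $s+1$. Soundness gives $\Int_T\le3E$, so Theorem~\ref{thm:main} still applies. This is the only use of the idle action.
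\end{remark}

\section{Separations for a Fixed Problem}\label{sec:fixed}

The game in Theorem~\ref{thm:main} grows with the horizon. We now fix the problem and let $T\to\infty$.

\subsection{Two Constraints}

Let $S=\R^2_-$. We first show that a fast rate always survives in part.

\begin{theorem}\label{thm:two}
Suppose $S=\R^2_-$ and $L=1$. There is an absolute constant $C$ such that, for all $\tau\in[T]$,
\[
\GEQ^2_T\le C\Big(\sqrt\tau+\frac T\tau\,\BA_\tau\Big).
\]
In particular, if $\BA_T=O(T^\gamma)$ with $\gamma\in[0,1/2]$, then $\GEQ_T^2=O(T^{1/(3-2\gamma)})$.
\end{theorem}

The idea is to restart the fast strategy only after a period of gradient descent has earned the cost of the restart.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $R>\BA_\tau$, and let $\eta=R/\tau$ and $W=\sqrt{2\tau}$. If $\eta W>1$, then $\eta T\ge\sqrt{T/2}$ and Proposition~\ref{prop:lee} suffices. So assume $\eta W\le1$. Take a strategy with $\Err_\tau\le R$ and restart it every $\tau$ rounds. This gives a strategy $\mathcal F$ whose two cumulative payoffs are at most $R+\eta t$ after $t$ rounds.

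We use Lemma~\ref{lem:ledger} with $M$ the identity and $K=S$. Thus the Learner may raise either coordinate of the ledger $(Q^1,Q^2)$ between rounds. A payoff changes $Q^1-Q^2$ by at most $\sqrt2\le W$. She plays in cycles of two phases.

In the \emph{fast phase}, she runs a fresh copy of $\mathcal F$ until $|Q^1-Q^2|\ge2W$. Suppose by symmetry that $Q^1$ is then the larger coordinate, and put $z=Q^2-Q^1+2W$, so that $z\le0$.

In each round of the \emph{slow phase}, she first raises $Q^2$, if necessary, to make $z=0$. She then plays $\mathcal O_H((1-\eta z,\eta z))$. The phase ends as soon as $z\ge W$. Hence $\eta z\in[0,1]$ whenever she plays, and $Q^1$ remains the larger coordinate throughout. The potential $Q^1+\frac\eta2z_+^2$ starts at $Q^1$ and is unaffected by raising $Q^2$. A payoff $(f^1,f^2)$ changes it by at most
\[
f^1+\eta z(f^2-f^1)+\tfrac\eta2(f^2-f^1)^2\le\eta .
\]
So $t$ slow rounds increase $Q^1$ by at most $\eta t$. If they complete the phase, the increase is at most $\eta t-\eta W^2/2=\eta t-R$.

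It follows that a complete cycle of $t$ rounds increases $\max\{Q^1,Q^2\}$ by at most $\eta t$, and an incomplete one by at most $R+\eta t$. We add one rule: whenever a round leaves $Q\le0$, she raises $Q$ to $0$ and starts a new cycle. Then $0\le\max\{Q^1,Q^2\}\le R+\eta T\le2\eta T$ and $|Q^1-Q^2|\le3W$ at all times. Lemma~\ref{lem:ledger} gives the first claim. For the second, take $\tau=\lceil T^{2/(3-2\gamma)}\rceil$.
\end{proof}

This exchange rate cannot be improved. For $p>0$, consider the problem
\begin{equation}\label{eq:family}
A=[0,1],\qquad B=\{\pm1\},\qquad f(a,b)=(-ab,\ b-2a^p),\qquad S=\R^2_- .
\end{equation}

\begin{theorem}\label{thm:family}
The problem \eqref{eq:family} satisfies $\GEQ_T=\Omega(T^{p/(2p+1)})$, while
\[
\BA_T=\begin{cases}O(1)&\text{if }p<1,\\ O(\log T)&\text{if }p=1,\\ O(T^{(p-1)/(2p)})&\text{if }p>1.\end{cases}
\]
The implied constants depend only on $p$.
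\end{theorem}

As $p$ ranges over $(1,\infty)$, the exponent $\gamma=(p-1)/(2p)$ ranges over $(0,1/2)$, and $p/(2p+1)=1/(3-2\gamma)$. So Theorem~\ref{thm:two} is tight for each such $\gamma$. Letting $p\uparrow1$ shows that its exponent $1/3$ is also optimal for bounded error. The case $p=1$ is the $2\times2$ game
\[
\begin{array}{c|cc}
&b=-1&b=+1\\\hline
a=0&(0,-1)&(0,1)\\
a=1&(1,-3)&(-1,-1)
\end{array}
\]
played with mixed actions. It has $\BA_T=O(\log T)$ and $\GEQ_T=\Omega(T^{1/3})$.

\begin{proof}[Proof of Theorem~\ref{thm:family}]
\emph{Upper bound.} Let $\varepsilon=T^{-(p+1)/(2p)}$ and $c=1/(9(p+1))$. Define a continuous function $a:\R\to[0,1]$ as follows. It equals $1$ on $(-\infty,1]$, then solves $a'=-c(a^{p+1}+\varepsilon)$ until it reaches $0$, and equals $0$ afterwards. The Learner plays $a(y)$, where $y$ is minus the cumulative second payoff.

A round changes $y$ by $\Delta=2a^p-b\in[-1,3]$, and $\Delta\ge1$ when $y\le1$. So $y$ stays nonnegative, and the second constraint always holds.

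Let $\Psi(y)=\int_0^ya$ and $\phi=a^{p+1}+\varepsilon$. Almost everywhere, $|a'|\le c\phi$ and $|\phi'|\le\phi/9$. Hence $|a'|\le2c\phi(y)$ on $[y-1,y+3]$, and
\[
\Psi(y+\Delta)-\Psi(y)\ge a(y)\Delta-9c\,\phi(y)\ge a(y)\Delta-\phi(y).
\]
The first payoff is therefore $-ab=a\Delta-2a^{p+1}\le\Psi(y+\Delta)-\Psi(y)+\varepsilon$. Summing over rounds,
\[
\BA_T\le\sup\Psi+\varepsilon T=1+\frac1c\int_0^1\frac{s\,ds}{s^{p+1}+\varepsilon}+\varepsilon T .
\]
The integral is $O(1)$, $O(\log(1+1/\varepsilon))$, and $O(\varepsilon^{(1-p)/(p+1)})$ in the three cases. This gives the stated bounds.

\emph{Lower bound.} Take a strategy with interval error $I$. In round $t$, Nature draws a fair sign $\xi_t$. Independently, she plays $b_t=-1$ with probability $a_t^p$, and $b_t=\xi_t$ otherwise. The first payoff has conditional mean $a_t^{p+1}$, so $\sum_t\E a_t^{p+1}\le I$. By Jensen's inequality,
\[
\frac1T\sum_{t=1}^T\E a_t^p\le\delta:=(I/T)^{p/(p+1)}.
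\]
Let $X_t=\xi_t-(b_t-2a_t^p)$. Then $X_t\ge0$ and $\E X_t=3\,\E a_t^p$. The second payoff sums to at most $I$ on any interval $J$, so $(\sum_J\xi_t)_+\le I+\sum_JX_t$. Taking $J$ to be a random $\tau$-block and using \eqref{eq:block}, we obtain
\[
\sqrt{\tau/8}\le I+6\tau\delta .
\]
Put $x=T^{p/(2p+1)}$, $\tau=\lceil x^2\rceil\le2x^2$, and $I=\beta x$. Then $\delta=\beta^{p/(p+1)}/x$, and so $1/\sqrt8\le\beta+12\beta^{p/(p+1)}$. Thus $\beta$ is at least a positive constant that depends only on $p$. Apply Theorem~\ref{thm:int}.
\end{proof}

\subsection{Polyhedral Targets}

With any fixed number of constraints, bounded error still yields a polynomial improvement on $\sqrt T$. So, among polyhedral targets, the example in Theorem~\ref{thm:main} has to change with $T$. The proof is in Appendix~\ref{app:poly}.

\begin{theorem}\label{thm:poly}
Suppose $S$ is defined by $m$ linear inequalities, and one strategy has error bounded uniformly over all horizons. Then $\GEQ_T^m=O(T^{2m/(4m+1)}\log T)$, with a constant that depends on the problem.
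\end{theorem}

\section{Application: Logarithmic Regret}\label{sec:sq}

\citet{lee} also use GEQ to minimize regret. We ask whether this route can give logarithmic regret in the simplest curved problem. The Learner predicts $a\in[-1,1]$, Nature reveals $b\in\{\pm1\}$, and the regret against $u\in[-1,1]$ in that round is
\[
r_u=(a-b)^2-(u-b)^2=\big\langle(1,u,u^2),f(a,b)\big\rangle,\qquad f(a,b)=(a^2-2ab,\ 2b,\ -1).
\]
Let $S=\{x\in\R^3:x_1+ux_2+u^2x_3\le0\text{ for all }|u|\le1\}$. If a list of rounds has total payoff $F$ and regret $\mathrm{Reg}=\max_u\sum r_u$, then
\begin{equation}\label{eq:reg}
\dist(F,S)\le\mathrm{Reg}_+\le\sqrt3\,\dist(F,S).
\end{equation}
For this problem, intervals are not an obstacle.

\begin{proposition}[\citealp{hs}]\label{prop:hs}
For $T\ge2$, there is a strategy whose regret on every interval in $[T]$ is at most $\rho=O(\log T)$.
\end{proposition}

However, $S$ is not polyhedral, and the dimension of the GEQ problem now matters.

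\begin{theorem}\label{thm:sq}
There is an absolute constant $C$ such that, for squared loss and all $T\ge2$ and $k,m\ge1$,
\[
\GEQ_T^k\ge\frac{T^{1/(2k+1)}}{3006}
\qquad\text{and}\qquad
\GEQ_T^{16m}\le Cm^{5/2}\,T^{1/m}\log T .
\]
\end{theorem}

We prove the lower bound here, and the upper bound in Appendix~\ref{app:sq}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sq}]
It suffices to treat a sound reduction of dimension exactly $k$. Let $\Err_T(\mathcal A)=E<\infty$. Nature can force regret at least $1$ in the first round, so $E\ge1/2$ by \eqref{eq:reg}. The set $\Omega$ of Lemma~\ref{lem:replay} is finite.

\emph{Step 1: each comparator has a linear certificate.} Fix $u$ and a distribution $\mu$ on $\Omega$. Let $\bar g$ and $\bar r$ be the means of $g$ and $r_u$ under $\mu$. By Carath\'eodory's theorem, we can preserve these means while reducing $\mu$ to at most $k+2$ atoms.

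Place a copy of each atom $\omega$ at each time $j/\mu(\omega)\le T$, for $j=1,2,\dots$, and list the copies in order of time. The list has length at most $T$. For every prefix there is $s\le T$ such that each atom appears between $s\mu(\omega)-1$ and $s\mu(\omega)$ times. For the whole list we may take $s=T$. Since $|r_u|\le4$ and $\|g\|\le2E$, Lemma~\ref{lem:replay} and \eqref{eq:reg} give
\[
T\bar r-4(k+2)\le2\big(T\|\bar g\|+2E(k+2)+3E\big).
\]
Using $E\ge1/2$, we get $\bar r\le2\|\bar g\|+42kE/T$. This holds for every $\mu$. By the minimax theorem, there is $w_u\in\R^k$ with $\|w_u\|\le2$ such that
\[
\sigma_u(\omega):=\langle w_u,g(\omega)\rangle-r_u(\omega)+42kE/T\ge0\qquad\text{for all }\omega\in\Omega .
\]

\emph{Step 2: the certificates are nearly tight.} Run $\mathcal A$ against independent fair signs $b_t$, and let $\omega_t=(\theta_t,b_t)$. Since $\E r_u(\omega_t)=\E a_t^2-u^2\ge-u^2$, we have
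\[
\E\sum_{t=1}^T\sigma_u(\omega_t)\le T(u^2+\varepsilon),\qquad\text{where }\varepsilon=44kE/T .
\]
For $\tau\le T$, let $J$ be a random $\tau$-block and define
\[
Y_\tau=\sum_{t\in J}b_t,\qquad v_\tau=\E\Big[\mathrm{sgn}(Y_\tau)\sum_{t\in J}g(\omega_t)\Big].
\]
Then $\|v_\tau\|\le2E$. Observe that $\langle w_u-w_0,g\rangle=2ub-u^2+\sigma_u-\sigma_0$ and $\E\,\mathrm{sgn}(Y_\tau)=0$. As $\sigma_u$ and $\sigma_0$ are nonnegative, \eqref{eq:block} gives
\begin{equation}\label{eq:tight}
\big|\langle w_u-w_0,v_\tau\rangle-2u\,\E|Y_\tau|\big|\le2\tau(u^2+2\varepsilon).
\end{equation}

\emph{Step 3: separated scales are linearly independent.} Let $D=\lceil1000E\rceil$. For $i=0,\dots,k$, set $\tau_i=D^{2i}$ and $u_i=D^{-i}/10$. Suppose for contradiction that $2\varepsilon\le u_k^2$. This implies $\tau_k\le T$, so we can form the $(k+1)\times(k+1)$ matrix
\[
\Gamma_{ij}=\langle w_{u_j}-w_0,v_{\tau_i}\rangle .
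\]
Its rank is at most $k$. For the entry $(i,j)$, the right-hand side of \eqref{eq:tight} is at most $0.04D^{2(i-j)}$. By \eqref{eq:block}, $2u_j\E|Y_{\tau_i}|$ lies between $0.14D^{i-j}$ and $0.2D^{i-j}$. Therefore
\[
\Gamma_{ii}\ge0.1,\qquad|\Gamma_{ij}|\le0.24D^{-(j-i)}\ \text{ for }j>i,\qquad|\Gamma_{ij}|\le8E\ \text{ for }j<i,
\]
where the last bound is Cauchy--Schwarz. Put $\lambda=D/6$, so that $\lambda-1\ge164E$. The matrix with entries $\lambda^{j-i}\Gamma_{ij}$ is similar to $\Gamma$. In each of its rows, the absolute values of the off-diagonal entries sum to at most $0.24/5+8E/(\lambda-1)<0.1$. It is strictly diagonally dominant, hence invertible, which is a contradiction.

So $2\varepsilon>u_k^2$. Since $D\le1002E$, this gives $T<8800kE\,D^{2k}\le9k(1002E)^{2k+1}\le(3006E)^{2k+1}$.
\end{proof}

\section{Discussion}

The equivalence of \citet{lee} is exact at the worst-case rate, and our results show that it does not extend to faster ones. Through memoryless reductions, GEQ can lose the whole difference between bounded and $\sqrt T$ error. With two constraints, the only exponent in $[0,1/2]$ that it always preserves is $1/2$. It also needs growing dimension to express logarithmic regret.

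Several questions remain. For $m\ge3$ constraints and bounded error, we only know that the worst exponent of $\GEQ_T$ lies between $1/3$ and $2m/(4m+1)$. Theorem~\ref{thm:sq} determines the exponent for squared loss only up to a constant factor. Finally, Lemma~\ref{lem:ledger} uses an arbitrary encoding of actions as decisions, and we do not know whether our upper bounds can be attained with continuous fields.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2011)]{abh}
J.~Abernethy, P.~L. Bartlett, and E.~Hazan. Blackwell approachability and no-regret learning are equivalent. In \emph{COLT}, 2011.

\bibitem[Angelopoulos et~al.(2025)]{ajt}
A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani. Gradient equilibrium in online learning: Theory and applications. \emph{Journal of Machine Learning Research}, 26, 2025.

\bibitem[Assouad(1983)]{assouad}
P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 111, 1983.

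\bibitem[Blackwell(1956)]{blackwell}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6, 1956.

\bibitem[Daniely et~al.(2015)]{daniely}
A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. In \emph{ICML}, 2015.

\bibitem[Dann et~al.(2024)]{dann}
C.~Dann, Y.~Mansour, M.~Mohri, J.~Schneider, and B.~Sivan. Rate-preserving reductions for Blackwell approachability. arXiv:2406.07585, 2024.

\bibitem[Gui et~al.(2026)]{gui}
Y.~Gui, R.~F. Barber, and C.~Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

\bibitem[Hazan and Seshadhri(2009)]{hs}
E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. In \emph{ICML}, 2009.

\bibitem[Hoffman(1952)]{hoffman}
A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49, 1952.

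\bibitem[Lee et~al.(2026)]{lee}
B.~W. Lee, N.~Haghtalab, M.~I. Jordan, and R.~J. Tibshirani. Blackwell approachability and gradient equilibrium are equivalent. In \emph{COLT}, 2026. arXiv:2606.27315.

\bibitem[Liu(2026)]{liu}
M.~Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

\bibitem[Perchet and Mannor(2013)]{pm}
V.~Perchet and S.~Mannor. Approachability, fast and slow. In \emph{COLT}, 2013.

\bibitem[Szarek(1976)]{szarek}
S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58, 1976.

\bibitem[Tammelin(2014)]{tammelin}
O.~Tammelin. Solving large imperfect information games using CFR$^+$. arXiv:1407.5042, 2014.

\bibitem[Zhang et~al.(2026)]{zhang}
K.~Zhang, L.~Zhang, Y.~Pang, Y.~Wen, Z.~Deng, and Y.~Han. Constrained gradient equilibrium: Approachability under locally constrained adversaries. arXiv:2610.33985, 2026.

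\end{thebibliography}

\appendix

\section{Additional Material from Section~\ref{sec:fixed}}\label{app:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We use Lemma~\ref{lem:ledger} with $M$ from Proposition~\ref{prop:hoffman} and $K=\R^m_-$. All totals below are sums of the vectors $Mf_t$, and subscripts denote coordinates. Choose $L'\ge1$ with $\|Mf\|_\infty\le L'$. By assumption, some strategy $\mathcal F$ keeps every coordinate of the total below a constant $R>0$ forever.

\emph{A strategy for one direction.} Let $u$ be a probability vector with positive entries. Choose a finite, possibly empty, play of $\mathcal F$ whose total $X$ has $\langle u,X\rangle$ nonnegative and within $1/T$ of the supremum over all finite plays. Let $\mathcal F_u$ continue $\mathcal F$ as if that play had occurred. After any number of rounds, its own total $F$ satisfies
\begin{equation}\label{eq:local}
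\langle u,F\rangle\le1/T,\qquad u_iF_i\le u_i(R-X_i)\le u_iR+\sum_{j\ne i}u_jX_j\le R .
\end{equation}

\emph{Epochs.} Let $D=\lceil T^{1/(4m+1)}\rceil$, $\Lambda=L'D^{2m}$, and $G=4mR$. At the start of an epoch, set $u_i\propto e^{Q_i/\Lambda}$. The $m+1$ open intervals $(\ell/D,\ell D)$, for $\ell\in\{1,D^2,\dots,D^{2m}\}$, are disjoint. Pick an $\ell$ whose interval contains none of the $m$ numbers $G/u_i$, and run $\mathcal F_u$ for $\ell$ rounds.

The epoch's total satisfies $|F_i|\le L'\ell\le\Lambda$. It changes the potential $\Phi=\Lambda\log\sum_ie^{Q_i/\Lambda}$ by
\[
\Delta\Phi\le\Lambda\sum_iu_i\big(e^{F_i/\Lambda}-1\big).
\]
There are two cases. First, suppose $u_iF_i<-G$ for some $i$. We have $e^x-1\le2x$ on $[0,1]$ and $e^x-1\le x/2$ on $[-1,0]$. So \eqref{eq:local} gives $\Delta\Phi\le2mR-G/2=0$.

Otherwise, $u_i|F_i|\le G$ for all $i$. By the choice of $\ell$,
\[
u_iF_i^2\le\min\{G^2/u_i,\ L'^2u_i\ell^2\}\le L'^2G\,\ell/D .
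\]
Using $e^x-1\le x+x^2$ on $[-1,1]$ together with \eqref{eq:local}, we get $\Delta\Phi\le1/T+O(\ell/D^{2m+1})$.

After each epoch, the Learner raises any coordinate of $Q$ that is below $-\Lambda\log T$ to that value. This adds at most $m/T$ to $\sum_ie^{Q_i/\Lambda}$. There are at most $T$ epochs, so between epochs
\[
\max_iQ_i\le\Phi\le\Lambda\log(2m)+1+O(T/D^{2m+1}).
\]
Within an epoch, each coordinate moves by at most $\Lambda$. Hence the ledger always has norm $O(\Lambda\log T+T/D^{2m+1})=O(T^{2m/(4m+1)}\log T)$.
\end{proof}

\section{Additional Material from Section~\ref{sec:sq}}\label{app:sq}

The Learner predicts with the strategy of Proposition~\ref{prop:hs}, where we take $\rho\ge1$. It remains to keep a small ledger. The regret on a long interval is a steep parabola in the comparator $u$, and it has large coefficients. We replace it by a periodic function that agrees with it near its peak.

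\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sq}]
Set
\[
D=\max\{5,\lceil T^{1/(2m)}\rceil\},\qquad N=\lceil32m\rho\rceil,\qquad h_i=D^{-i},\qquad n_i=ND^{2i}\quad(i\ge1).
\]
Note that $n_m>T$. Let $\chi:\R\to[-2,2]$ be the $8$-periodic function that equals the projection onto $[-2,2]$ on $[-4,4)$.

\emph{The ledger.} We use the features $1,u,u^2$, together with $\chi(u/h_i-j)$ and $\chi(u/h_i-j)^2$ for $1\le i<m$ and $0\le j<8$. There are $k\le16m$ features, and the feature vector has norm at most $\kappa=\sqrt{160m}$ for $|u|\le1$. Regard a vector in $\R^k$ as the coefficients of a function on $[-1,1]$. Let $K$ be the cone of vectors that give nonpositive functions, and let $M$ be $\kappa$ times the inclusion of $\R^3$. By \eqref{eq:reg}, $\dist(Mx,K)\ge\dist(x,S)$, so Lemma~\ref{lem:ledger} applies.

Up to the factor $\kappa$, the ledger is thus a function $e(u)$. Round $t$ adds to it the quadratic $r_t(u)=(a_t-b_t)^2-(u-b_t)^2$. The Learner may then replace it by any combination of features that is pointwise at least as large. For an interval $J$ with mean outcome $\mu_J$, and for all real $u$,
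\begin{equation}\label{eq:parab}
\sum_{t\in J}r_t(u)=\rho_J-|J|(u-\mu_J)^2,\qquad\text{where }\rho_J\le\rho .
\end{equation}

\emph{Epochs and levels.} Each epoch starts with $e=0$, and we number its rounds from $1$. For $i\ge1$, an \emph{$i$-block} is an interval $(jn_i,(j+1)n_i]$. Define the \emph{anchors} $H_0=(0,n_1]$ and $H_i=(n_i,n_{i+1}]$. Let $\varphi_0(u)=u$. Once $H_{i-1}$ is complete, let $z_i$ be a multiple of $h_i$ nearest to $\mu_{H_{i-1}}$, and put
\[
\varphi_i(u)=z_i+h_i\,\chi\big((u-z_i)/h_i\big).
\]
Each round $t$ of the epoch has a level $\ell(t)$, which is initially $0$. The ledger is
\[
e(u)=\sum_tr_t\big(\varphi_{\ell(t)}(u)\big),
\]
which is a combination of the features.

After each round, the Learner considers $i=1,2,\dots$ in order. If an $i$-block $J$ other than the first has just ended, then all of its rounds have level $i-1$. She tests whether $|\mu_J-z_i|\le h_i$. If so, she promotes these rounds to level $i$. If not, she ends the epoch. She also ends the epoch if $e\le0$ on $[-1,1]$ after the promotions. Ending an epoch replaces $e$ by $0$.

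At any moment, the rounds of level $i$ form at most two intervals: an initial part of $H_i$, and an initial part of a later $(i+1)$-block. Each has length at most $n_{i+1}$. For $i\ge1$, each is a union of $i$-blocks that passed the test, so its mean is within $h_i$ of $z_i$. In particular, $e$ is a sum of at most $2m$ terms of the form \eqref{eq:parab}, each evaluated at some $\varphi_i(u)$.

\emph{Promotions do not decrease $e$.} By \eqref{eq:parab}, it suffices to show that $|\varphi_i(u)-\mu|\le|\varphi_{i-1}(u)-\mu|$ whenever $|\mu-z_i|\le h_i$. We always have $|\varphi_i(\cdot)-\mu|\le3h_i$. On $(z_i-4h_i,z_i+4h_i)$, the map $\varphi_i$ is the projection onto an interval that contains $\mu$. Outside that range, $|v-\mu|\ge3h_i$. Hence $|\varphi_i(v)-\mu|\le|v-\mu|$ for all real $v$, which settles $i=1$.

For $i\ge2$, put $v=\varphi_{i-1}(u)$. There are two cases. If $v\equiv u\pmod{8h_{i-1}}$, then $\varphi_i(u)=\varphi_i(v)$ and we are done. Otherwise, $v=z_{i-1}\pm2h_{i-1}$. Since $|\mu-\mu_{H_{i-1}}|\le\frac32h_i$ and $|\mu_{H_{i-1}}-z_{i-1}|\le h_{i-1}$, we get
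\[
|v-\mu|\ge h_{i-1}-\tfrac32h_i\ge3h_i\ge|\varphi_i(u)-\mu| .
\]

\emph{Ending an epoch does not decrease $e$.} Suppose an $i$-block $J$ fails the test, and let $H=H_{i-1}$. Then $|\mu_J-\mu_H|>h_i/2$. The rounds of level $i-1$ are exactly $H\cup J$, and both intervals have length at least $n_i/2$. For every real $v$,
\[
|H|(v-\mu_H)^2+|J|(v-\mu_J)^2\ge\frac{n_i}4(\mu_J-\mu_H)^2\ge\frac{n_ih_i^2}{16}=\frac N{16}.
\]
Taking $v=\varphi_{i-1}(u)$ gives $e(u)\le2m\rho-N/16\le0$ for all $u$.

\emph{The coefficients are small.} An interval $J$ of level $i\ge1$ contributes $\rho_J-|J|(z_i-\mu_J+h_i\chi)^2$, where $\chi$ stands for one of the features. Its nonconstant coefficients are at most $2n_{i+1}h_i^2=2ND^2$ in absolute value. At level $0$ they are at most $2n_1=2ND^2$ as well. After the Learner's updates, $0\le\sup e\le2m\rho$. All features are bounded by $4$, so the constant coefficient is $O(mND^2)$. The ledger therefore has norm
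\[
O(\kappa\,mND^2)=O(m^{5/2}\,T^{1/m}\log T),
\]
and Lemma~\ref{lem:ledger} completes the proof.
\end{proof}

\end{document}
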